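\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\M}{\mathsf M}
\newcommand{\sS}{\mathsf S}
\newcommand{\U}{\mathcal U}
\newcommand{\K}{\mathcal K}
\newcommand{\one}{\mathbf 1}
\newcommand{\bs}{\boldsymbol\sigma}

\begin{document}
\title{\textbf{Almost Common Knowledge in Linear-Quadratic Mean-Field Games: A Sharp Robustness Criterion via Riccati Equations}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider linear-quadratic mean-field games with deterministic continuous coefficients and convex costs, in which the state, the control and the state-average may enter all diffusion coefficients. Each agent observes its own noise and a Brownian signal having constant correlation with the common noise. We ask whether the usual game, where the common noise is known to all, survives a small observation error. Call a game well posed if its continuation games have unique equilibria that are uniformly stable under linear perturbations of the cost. A small error shared by all agents always preserves well-posedness. For independent private errors, we prove that well-posedness holds uniformly as the errors vanish if and only if, for every $\lambda\in[0,1]$, the Riccati equation of the full-information game with only a fraction $\lambda$ of active agents is solvable. Existence itself can be lost. Among scalar games in which an agent's own state and control do not multiply the common noise, we find an open set with a unique equilibrium at correlations $0$ and $1$, and no square-integrable equilibrium at any correlation in $[1/2,1)$. The proofs use a Riccati equation with a dilated argument, which characterizes well-posedness at every correlation.
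\end{abstract}

\section{Introduction}

Mean-field games (MFGs) go back to Lasry and Lions \cite{LL} and to Huang, Malham\'e and Caines \cite{HMC}. When the population is exposed to a common noise, the standard theory assumes that all agents observe this noise exactly; see \cite{CDL,CD}. The noise is then common knowledge. Real agents measure aggregate shocks with errors, and their errors differ. It is therefore important to know whether the standard model describes the limit of small errors.

Linear-quadratic (LQ) MFGs with restricted information and common noise were studied by Huang and Wang \cite{HW} and by Bensoussan, Feng and Huang \cite{BFH}. Our starting point is the model of Li, Nie, Wang and Yan \cite{LNWY}. There the state, the control and the state-average multiply both the individual and the common noise, and the agents know nothing about the common noise. Chen, Nie and Wu \cite{CNW} allow noisy observation of the individual state and a multiplicative common noise, which is revealed exactly by a public signal. In both models, an agent's forecast of a function of the common noise is known to all the other agents.

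Private signals force the agents to forecast each other's forecasts. This problem, raised by Townsend \cite{T}, has mostly been studied in Gaussian models; see \cite{MS,AMS,HT} and the recent work of Babichenko \cite{Bab}. The analysis of quadratic games through iterated conditional expectations goes back at least to Ba\c{s}ar \cite{Bas}. Zhang, Zhang and Yao \cite{ZZY} treat a Gaussian MFG with private observations under a small-gain condition. They use the invariance of the Wiener chaoses to show that only the orders $0$ and $1$ occur. Game theorists have known since Rubinstein \cite{Ru} that almost common knowledge can differ from common knowledge, and Weinstein and Yildiz \cite{WY} relate the influence of high-order beliefs to the stability of best responses. We know of no corresponding criterion for MFGs with common noise.

We take the dynamics and the costs of \cite{LNWY}, allow several common noises, and give agent $i$ the additional signal
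\[
Y_i=\rho W_0+\sqrt{1-\rho^2}\,V_i .
\]
Here $W_0$ is the common noise and the errors $V_i$ are independent Brownian motions. Thus $\rho=0$ corresponds to \cite{LNWY}, and $\rho=1$ to full information.

The mechanism behind our results is the following. Averaging the agents' forecasts multiplies the $j$-th Wiener chaos of $W_0$ by $\rho^{2j}$. For $\rho=1$ all these factors equal one, whereas for $\rho$ slightly less than one they almost fill $[0,1]$. A multiplicative common noise can give the state-average a component in every chaos, so that all these factors matter.

Under assumptions (A1)--(A2) below, we obtain the following results.
\begin{itemize}
\item Our main result decides when the full-information game is robust (Theorem \ref{robust}). The games with small private errors are uniformly well posed, in the sense of Definition \ref{wp}, if and only if a matrix Riccati equation with parameter $\lambda$ is solvable for every $\lambda\in[0,1]$. The state-average then converges at rate $1-\rho$. For full information, and for small public errors, solvability at $\lambda=1$ suffices (Theorem \ref{public}).
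\item An arbitrarily small private error can destroy the equilibrium (Theorem \ref{example}). We give a scalar game which is well posed on every horizon for $\rho=0$, for $\rho=1$, and for public errors of any size. For $T=4$ and private errors, it has no square-integrable equilibrium for any $\rho\in[1/2,1)$. At this horizon the conclusions persist under small perturbations of the data, provided that the agent's own state and control do not multiply the common noise.
\item For every $\rho$, well-posedness is equivalent to the solvability of a Riccati equation that couples $\Gamma(t,\lambda)$ with $\Gamma(t,\rho^2\lambda)$ (Theorem \ref{main}). Its solution gives the equilibrium in feedback form. At $\rho=0$ this also corrects the feedback formula of \cite{LNWY}; see Remark \ref{correction}.
\item Well-posedness of the limiting game is equivalent to uniform well-posedness of the $N$-agent games for large $N$ (Theorem \ref{finite}). In that case their Nash equilibria converge at rate $N^{-1}$. The limiting strategy is $O(N^{-2})$-Nash against deviations that use the agent's own information.
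\end{itemize}

Section \ref{s2} sets up the games and compares the finite and the limiting ones. Section \ref{s3} derives the Riccati equation. The robustness criterion is proved in Section \ref{s4}, and Section \ref{s5} treats the scalar model.

\section{LQ MFGs with Private Signals}\label{s2}

Fix $T>0$. Let $W_0$, $W_i$, $V_i$ $(i\ge1)$ be independent standard Brownian motions, where $W_i$ is scalar and $W_0,V_i$ are $d$-dimensional. The index $l$ always runs over $1,\dots,d$. For $\rho\in[0,1]^d$, put $\theta_l=\rho_l^2$ and
\begin{equation}\label{signal}
Y_i^l=\rho_lW_0^l+\sqrt{1-\theta_l}\,V_i^l .
\end{equation}
Full information corresponds to $\rho=\one:=(1,\dots,1)$.

Let $\mathbb F^0$, $\mathbb F^i$ and $\mathbb G^i$ be the augmented filtrations of $W_0$, $(W_0,W_i,V_i)$ and $(W_i,Y_i)$, respectively. For a process $f$ we write
\[
\|f\|^2=\E\int|f(t)|^2dt,\qquad \|f\|_*^2=\sup_t\E|f(t)|^2,
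\]
over the time interval on which $f$ is defined. Agent $i$ chooses its control in the space $\U_i$ of $\mathbb G^i$-progressive $\mathbb R^k$-valued processes with $\|u\|<\infty$. Since $(W_i,Y_i)$ is a standard Brownian motion, we identify all the $\U_i$ with one Hilbert space $\U$ of nonanticipative functionals.

The states take values in $\mathbb R^n$. With $x^{(N)}=\frac1N\sum_{i\le N}x_i$, they solve
\begin{equation}\label{state}
\begin{aligned}
dx_i={}&[Ax_i+Bu_i+\alpha x^{(N)}+b]dt+[Cx_i+Du_i+\beta x^{(N)}+\sigma]dW_i\\
&+\sum_l[C_lx_i+D_lu_i+\beta_lx^{(N)}+\sigma_l]dW_0^l,\qquad x_i(0)=x.
\end{aligned}
\end{equation}
Agent $i$ minimizes
\begin{equation}\label{cost}
\mathcal J_i=\frac12\E\Big\{\int_0^T\big[\langle Q(x_i-x^{(N)}),x_i-x^{(N)}\rangle+\langle Ru_i,u_i\rangle\big]dt+\langle Gx_i(T),x_i(T)\rangle\Big\}.
\end{equation}
The following assumptions are in force throughout.
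\begin{enumerate}
\item[(A1)] The coefficients of \eqref{state} are deterministic continuous functions on $[0,T]$, and $x\in\mathbb R^n$.
\item[(A2)] $Q,R,G$ are deterministic and symmetric, and $Q,R$ are continuous. Moreover $Q\ge0$, $G\ge0$ and $R\ge r_0I$ for some $r_0>0$.
\end{enumerate}
Unless stated otherwise, $c$ denotes a constant depending only on these data and on $T$. In particular it does not depend on $N$ or $\rho$. We call the game \emph{homogeneous} when $x,b,\sigma,\sigma_l$ are set to zero.

\medskip\noindent\textbf{Problem (I).} Find a Nash equilibrium of \eqref{state}--\eqref{cost} in $\U_1\times\dots\times\U_N$.

\medskip
For the limiting problem we use agent $1$ and write $W,V,Y,\mathbb G$ without an index. For a process $f$, set
\[
\hat f(t)=\E[f(t)|\mathcal G_t],\qquad \M f(t)=\E[f(t)|\mathcal F^0_t].
\]
Given an $\mathbb F^0$-progressive process $m$ with $\|m\|<\infty$, consider
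\begin{equation}\label{z}
\begin{aligned}
dz={}&[Az+Bu+\alpha m+b]dt+[Cz+Du+\beta m+\sigma]dW\\
&+\sum_l[C_lz+D_lu+\beta_lm+\sigma_l]dW_0^l,\qquad z(0)=x.
\end{aligned}
\end{equation}
Let $J(u;m)$ be the cost \eqref{cost} with $(z,u,m)$ in place of $(x_i,u_i,x^{(N)})$.

\medskip\noindent\textbf{Problem (II).} Find such an $m$ and a control $\bar u\in\U$ which minimizes $J(\cdot;m)$ and whose state satisfies $m=\M z$. We call $\bar u$ an \emph{equilibrium}.

\medskip
For an $\mathbb F^0$-adapted process $f$, the population's average forecast of $f$ is
\[
\sS f:=\M\hat f .
\]
For $\nu\in\{0,1,\dots\}^d$, consider the iterated It\^o integrals with deterministic kernels having $\nu_l$ integrations against $W_0^l$. Let $\Pi_\nu$ be the orthogonal projection of $L^2(\mathcal F^0_T)$ onto their closed span. The Wiener--It\^o decomposition states that $\sum_\nu\Pi_\nu=I$. We write $|\nu|=\sum_l\nu_l$, denote the $l$-th unit multi-index by $1_l$, and put
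\[
\theta^\nu=\prod_l\theta_l^{\nu_l}\quad(0^0=1),\qquad \Lambda_\rho=\{\theta^\nu:\nu\}.
\]
For a bounded matrix-valued function $\varphi$ on $\Lambda_\rho$, let $\varphi(\sS)=\sum_\nu\varphi(\theta^\nu)\Pi_\nu$. Part (b) of the next lemma, which justifies this notation, is Mehler's formula \cite[Section 1.4]{N}.

\begin{lemma}\label{calculus}
Let $f$ be a square-integrable $\mathbb F^1$-adapted process with
\[
df=g\,dt+g_*dW+\sum_l(g_l\,dW_0^l+g_l'\,dV^l),
\]
where all integrands have finite norm $\|\cdot\|$.
\begin{enumerate}
\item[(a)] We have $d\M f=\M g\,dt+\sum_l\M g_l\,dW_0^l$ and
\[
d\hat f=\hat g\,dt+\hat g_*dW+\sum_l\big(\rho_l\hat g_l+\sqrt{1-\theta_l}\,\hat g_l'\big)dY^l .
\]
\item[(b)] $\sS=\sum_\nu\theta^\nu\Pi_\nu$.
\item[(c)] Suppose that $f$ is $\mathbb F^0$-adapted and that $t\mapsto\varphi(t,\cdot)$ is $C^1$ in the supremum norm. Then
\[
d[\varphi(t,\sS)f]=[\dot\varphi(t,\sS)f+\varphi(t,\sS)g]dt+\sum_l\varphi(t,\theta_l\sS)g_l\,dW_0^l .
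\]
\end{enumerate}
\end{lemma}

\begin{proof}
Conditioning on some coordinates of a Brownian motion removes the integrals against the other coordinates and conditions the remaining integrands. This gives the formula for $\M f$. It gives the formula for $\hat f$ once $(W_0^l,V^l)$ is rotated into $(Y^l,\sqrt{1-\theta_l}W_0^l-\rho_lV^l)$.

Apply (a) repeatedly to an iterated integral. The first conditioning replaces each $dW_0^l$ by $\rho_l\,dY^l$, and the second replaces this by $\theta_l\,dW_0^l$. This proves (b).

Finally, $d\Pi_\nu f=\Pi_\nu g\,dt+\sum_{l:\nu_l\ge1}\Pi_{\nu-1_l}g_l\,dW_0^l$. Apply the product rule to $\varphi(t,\theta^\nu)\Pi_\nu f$ and sum over $\nu$ in $L^2$ to get (c).
\end{proof}

\subsection{Open-loop strategies and well-posedness}

For $u\in\U$, let $m^u$ solve
\begin{equation}\label{mu}
dm=[(A+\alpha)m+B\M u+b]dt+\sum_l[(C_l+\beta_l)m+D_l\M u+\sigma_l]dW_0^l,\qquad m(0)=x,
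\end{equation}
and let $z^u$ solve \eqref{z} with $m=m^u$. By Lemma \ref{calculus}(a), $m^u$ is the only $m$ for which the solution of \eqref{z} satisfies $m=\M z$. For $v\in\U$, let $y^v$ solve the homogeneous equation \eqref{z} with control $v$ and $m=0$.

The gradient $\mathcal R(u)\in\U$ of $J(\cdot;m^u)$ at $u$ is given by
\begin{equation}\label{grad}
\langle\mathcal R(u),v\rangle=\E\Big\{\int_0^T\big[\langle Q(z^u-m^u),y^v\rangle+\langle Ru,v\rangle\big]dt+\langle Gz^u(T),y^v(T)\rangle\Big\}.
\end{equation}
We have $\mathcal R(u)=\K u+\mathcal R(0)$, where the bounded linear operator $\K$ is the map $\mathcal R$ of the homogeneous game. The Hessian $\K^0$ of $J(\cdot;m)$ does not depend on $m$, and $r_0I\le\K^0\le cI$. Hence $u$ is an equilibrium if and only if $\mathcal R(u)=0$.

Let $\U^s$ be the space of controls that vanish before time $s$. Let $\K_s$ and $\K_s^0$ be the compressions of $\K$ and $\K^0$ to $\U^s$.

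\begin{definition}\label{wp}
Put $\kappa(\rho)=\sup_{0\le s<T}\|\K_s^{-1}\|$, with $\kappa(\rho)=\infty$ if some $\K_s$ is not invertible. Problem (II) is \emph{well posed} if $\kappa(\rho)<\infty$.
\end{definition}

This has a direct meaning. Fix any controls before time $s$, and add any linear term $\langle h,u\rangle$, $h\in\U$, to the cost. Well-posedness says that the continuation game has exactly one equilibrium, which is Lipschitz in $h$ uniformly in $s$.

\subsection{Nash and $\varepsilon$-Nash equilibria of Problem (I)}

Let $\mathcal R_i^N(u_1,\dots,u_N)\in\U$ be the gradient of $\mathcal J_i$ in $u_i$. Let $\K^N$ be the linear part of the affine map $(\mathcal R^N_i)_{i\le N}$ on $\U^N$, and define $\kappa_N(\rho)$ from its compressions to $(\U^s)^N$ as above. The next result is in the spirit of the asymptotic solvability of Huang and Zhou \cite{HZ}.

\begin{theorem}\label{finite}
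Problem (II) is well posed if and only if $\limsup_N\kappa_N(\rho)<\infty$. In this case let $\bar u$ be its equilibrium. For large $N$, Problem (I) has a unique Nash equilibrium. It has the form $(u^N,\dots,u^N)$, and $\|u^N-\bar u\|=O(N^{-1})$. At the profile $(\bar u,\dots,\bar u)$, no agent $i$ can gain more than $O(N^{-2})$ by a deviation in $\U_i$.
\end{theorem}

The proof uses one estimate.

\begin{lemma}\label{gradest}
For $N\ge2$ and $u\in\U$,
\[
\|\mathcal R_1^N(u,\dots,u)-\mathcal R(u)\|\le c(1+\|u\|)/N .
\]
The Hessian of $\mathcal J_1$ in $u_1$ lies between $r_0I$ and $cI$.
\end{lemma}

\begin{proof}
Let $(y_i)$ solve the homogeneous system \eqref{state} with controls $(v,0,\dots,0)$. The differences $y_i-1_{\{i=1\}}y^v$ solve that system with zero controls and with the forcing terms $\alpha y^v/N$, $\beta y^v/N$, $\beta_ly^v/N$. Gronwall's inequality gives
\[
\max_i\|y_i-1_{\{i=1\}}y^v\|_*\le c\|v\|/N .
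\]
Together with (A2), this proves the assertion on the Hessian.

Let $(x_i)$ be the states for the profile $(u,\dots,u)$, so that $\|x_i\|_*\le c(1+\|u\|)$. Then
\[
\langle\mathcal R_1^N,v\rangle=\E\Big\{\int_0^T\big[\langle Q(x_1-x^{(N)}),y_1-y^{(N)}\rangle+\langle Ru,v\rangle\big]dt+\langle Gx_1(T),y_1(T)\rangle\Big\}.
\]
Replacing $y_1-y^{(N)}$ and $y_1$ by $y^v$ produces an error of at most $c(1+\|u\|)\|v\|/N$. Since $y^v$ is $\mathbb F^1$-adapted, we may then replace each $x_i$ by $\tilde x_i(t)=\E[x_i(t)|\mathcal F_t^1]$.

By symmetry $\tilde x_j=\tilde x_2$ for $j\ge2$, so that $\tilde x^{(N)}=\tilde x_2+(\tilde x_1-\tilde x_2)/N$. Also $\E[u_2(t)|\mathcal F_t^1]=\M u(t)$. Conditioning \eqref{state}, we see that $\tilde x_2$ solves \eqref{mu} up to forcing terms of norm at most $c(1+\|u\|)/N$. Likewise $\tilde x_1$ solves \eqref{z} with $\tilde x^{(N)}$ in place of $m$. Therefore
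\[
\|\tilde x^{(N)}-m^u\|_*+\|\tilde x_1-z^u\|_*\le c(1+\|u\|)/N .
\]
Comparison with \eqref{grad} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{finite}]
By exchangeability, $\K_s^N$ has equal diagonal blocks $\mathsf d$ and equal off-diagonal blocks $\mathsf o$. It acts as $\mathsf d+(N-1)\mathsf o$ on symmetric profiles, and as $\mathsf d-\mathsf o$ on profiles with sum zero. Lemma \ref{gradest}, applied to the homogeneous game, gives
\[
\|\mathsf d+(N-1)\mathsf o-\K_s\|\le c/N,\qquad r_0I\le\mathsf d\le cI .
\]
Thus $\|\mathsf o\|\le c/N$, and $\|(\mathsf d-\mathsf o)^{-1}\|\le2/r_0$ for large $N$. A Neumann series now proves the equivalence.

By convexity, Nash equilibria are the zeros of $(\mathcal R_i^N)_i$. For large $N$ there is exactly one, and by uniqueness it is symmetric. With $s=0$ we have
\[
(\mathsf d+(N-1)\mathsf o)(\bar u-u^N)=\mathcal R_1^N(\bar u,\dots,\bar u)=O(N^{-1}).
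\]
Finally, the gain from a deviation is at most $\|\mathcal R_1^N(\bar u,\dots,\bar u)\|^2/(2r_0)$.
\end{proof}

\section{Feedback Strategies and the Riccati Equation}\label{s3}

Two matrices describe a single agent. Let $L$ and $P$ solve
\begin{align}
&\dot L+LA+A^\top L+C^\top LC+\sum_lC_l^\top LC_l+Q=0,&&L(T)=G,\label{L}\\
&\dot P+PA+A^\top P+C^\top PC+\sum_lC_l^\top P_lC_l+Q-F^\top\Sigma^{-1}F=0,&&P(T)=G,\label{P}
\end{align}
where $P_l=\theta_lP+(1-\theta_l)L$ and
\[
\Sigma=R+D^\top PD+\sum_lD_l^\top P_lD_l,\qquad F=B^\top P+D^\top PC+\sum_lD_l^\top P_lC_l .
\]

\begin{lemma}\label{LP}
Equation \eqref{P} has a unique nonnegative solution. It satisfies $0\le P\le L$ and is Lipschitz in $\theta\in[0,1]^d$, uniformly in $t$.
\end{lemma}

\begin{proof}
The linear equation \eqref{L} represents the cost of the zero control, so $L\ge0$. Equation \eqref{P} is the Riccati equation of a fully observed control problem. Its drift pair is $(A,B)$, its diffusion pairs are $(C,D)$ and $(\rho_lC_l,\rho_lD_l)$, and its running cost is
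\[
\langle Qz,z\rangle+\langle Ru,u\rangle+\sum_l(1-\theta_l)\langle L(C_lz+D_lu),C_lz+D_lu\rangle .
\]
A linear substitution in the control removes the cross term and leaves a nonnegative state weight.

We now use the classical existence theorem \cite{Bi,Ta}. For any number of Brownian motions, bounded coefficients, nonnegative state and terminal weights and a uniformly positive control weight, the Riccati equation has a unique bounded nonnegative solution, and this solution represents the optimal cost.

In the present problem the cost of the zero control is again represented by $L$, so $P\le L$. Since $\Sigma\ge r_0I$, the Lipschitz property follows from Gronwall's inequality.
\end{proof}

Put $H=P-L$, $\Psi=\Sigma^{-1}F$, and
\begin{align*}
E&=D^\top P\beta+\textstyle\sum_lD_l^\top P_l\beta_l,& e_0&=D^\top P\sigma+\textstyle\sum_lD_l^\top P_l\sigma_l,\\
Q_1&=L\alpha+C^\top L\beta+\textstyle\sum_lC_l^\top L\beta_l-Q,& f_1&=Lb+C^\top L\sigma+\textstyle\sum_lC_l^\top L\sigma_l,\\
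Q_2&=H\alpha+C^\top H\beta+\textstyle\sum_l\theta_lC_l^\top H\beta_l,& f_2&=Hb+C^\top H\sigma+\textstyle\sum_l\theta_lC_l^\top H\sigma_l .
\end{align*}
The population will be described by $X=(m,\mu)$, where $m=\M z$ is the average state and $\mu=\M\hat z$ is the average estimate. Define the block matrices
\[
\mathbf A(\lambda)=\begin{pmatrix}A+\alpha&-B\Psi\\ \lambda\alpha&A-B\Psi\end{pmatrix},\qquad
\mathbf C_l(\lambda)=\begin{pmatrix}C_l+\beta_l&-D_l\Psi\\ \theta_l\lambda\beta_l&\theta_l(C_l-D_l\Psi)\end{pmatrix},
\]
\[
\mathbf B=\begin{pmatrix}B\\B\end{pmatrix},\quad
\mathbf D_l=\begin{pmatrix}D_l\\ \theta_lD_l\end{pmatrix},\quad
\mathbf F=\begin{pmatrix}0\\F^\top\end{pmatrix},\quad
\mathbf Q=\begin{pmatrix}Q_1&0\\Q_2&0\end{pmatrix},\quad
\mathbf E=\begin{pmatrix}E&0\end{pmatrix},
\]
and $\mathbf A^\circ=\operatorname{diag}(A^\top,A^\top)$, $\mathbf C_l^\circ=\operatorname{diag}(C_l^\top,\theta_lC_l^\top)$.

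The Riccati equation of the game is the following equation for a $2n\times2n$ matrix $\Gamma(t,\lambda)$, $\lambda\in\Lambda_\rho$:
\begin{equation}\label{Ric}
\left\{\begin{aligned}
&\dot\Gamma+\Gamma\mathbf A+\mathbf A^\circ\Gamma+\sum_l\mathbf C_l^\circ\Gamma_l\mathbf C_l+\mathbf Q-\Xi K=0,\qquad\Gamma(T,\lambda)=0,\\
&\Gamma_l(t,\lambda)=\Gamma(t,\theta_l\lambda),
\end{aligned}\right.
\end{equation}
where
\begin{equation}\label{gains}
\begin{gathered}
\Delta=\Sigma+\lambda\sum_l\mathbf D_l^\top\Gamma_l\mathbf D_l,\qquad
\Xi=\mathbf F+\lambda\Gamma\mathbf B+\lambda\sum_l\mathbf C_l^\circ\Gamma_l\mathbf D_l,\\
K=\Delta^{-1}\Big(\mathbf E+\mathbf B^\top\Gamma+\sum_l\mathbf D_l^\top\Gamma_l\mathbf C_l\Big).
\end{gathered}
\end{equation}
A solution is \emph{regular} if $t\mapsto\Gamma(t,\cdot)$ is $C^1$ with values in the bounded functions on $\Lambda_\rho$, and $\Delta^{-1}$ exists and is bounded in $(t,\lambda)$.

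\begin{theorem}\label{main}
Let \textup{(A1)--(A2)} hold and let $\rho\in[0,1]^d$. Problem (II) is well posed if and only if \eqref{Ric} has a regular solution on $[0,T]$. In this case:
\begin{enumerate}
\item[(a)] $|\Gamma|+|\Delta^{-1}|\le c(1+\kappa(\rho))$. Conversely, a bound on $|\Gamma|+|\Delta^{-1}|$ gives a bound on $\kappa(\rho)$ which does not otherwise depend on $\rho$.
\item[(b)] The equilibrium is
\begin{equation}\label{feedback}
\bar u(t)=-\Psi(t)\hat z(t)-\sum_\nu K(t,\theta^\nu)\hat X_\nu(t)-r(t).
\end{equation}
The deterministic function $r$ is given by \eqref{r}--\eqref{Phi} with the data \eqref{data}. The filters $\hat X_\nu$ solve the triangular system \eqref{filter}, driven by the agent's signal.
\end{enumerate}
\end{theorem}

We prepare the proof with three lemmas. They concern the following consistency system on an interval $[s,T]$, whose unknowns are square-integrable and $\mathbb F^0$-progressive:
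\begin{align}
&dX=[\mathbf A(\sS)X+\mathbf B\sS w+\mathbf b]dt+\sum_l[\mathbf C_l(\sS)X+\mathbf D_l\sS w+\bs_l]dW_0^l,\qquad X(s)=\xi,\label{F}\\
&\left\{\begin{aligned}
&d\Upsilon=-\Big[\mathbf A^\circ\Upsilon+\sum_l\mathbf C_l^\circ Z_l+\mathbf QX+\mathbf Fw+\mathbf f\Big]dt+\sum_lZ_l\,dW_0^l,\qquad\Upsilon(T)=0,\\
&\Sigma w+\mathbf EX+\mathbf B^\top\Upsilon+\sum_l\mathbf D_l^\top Z_l+e=0 .
\end{aligned}\right.\label{B}
\end{align}
The data are $\xi\in L^2(\mathcal F^0_s)$ and square-integrable $\mathbb F^0$-progressive processes $\mathbf b,\bs_l,\mathbf f,e$. System \eqref{B} depends on $X$ only through its first block $m$. After eliminating $w$ it is a linear backward equation, so it is uniquely solvable for each $m$.

The next lemma covers two settings. The first is the original game, with $s=0$ and
\begin{equation}\label{data}
\xi=\begin{pmatrix}x\\x\end{pmatrix},\quad\mathbf b=\begin{pmatrix}b\\b\end{pmatrix},\quad\bs_l=\begin{pmatrix}\sigma_l\\ \theta_l\sigma_l\end{pmatrix},\quad\mathbf f=\begin{pmatrix}f_1\\f_2\end{pmatrix},\quad e=e_0 .
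\end{equation}
The second is the homogeneous game with controls in $\U^s$, where all these data are zero.

Given square-integrable $\mathbb F^0$-progressive $m$ and $w$, let $u[m,w]$ be the control generated in \eqref{z} by the feedback $u=-\Psi\hat z+\hat w$. It is well defined because, by Lemma \ref{calculus}(a), $\hat z$ then solves a closed linear equation driven by $(W,Y)$.

\begin{lemma}\label{reduction}
In either setting the following hold.
\begin{enumerate}
\item[(a)] If $(\Upsilon,Z,w)$ solves \eqref{B} for the input $m$, then $u[m,w]$ is the minimizer of $J(\cdot;m)$ on $\U^s$.
\item[(b)] Let $w$ be arbitrary and $v\in\U^s$. Then $m=m^{u[m,w]+v}$ if and only if $m$ is the first block of the solution of \eqref{F}, with $(B\M v,0)$ added to $\mathbf b$ and $(D_l\M v,0)$ added to $\bs_l$.
\end{enumerate}
In particular, equilibria correspond one-to-one to solutions of \eqref{F}--\eqref{data}.
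\end{lemma}

\begin{proof}
(a) Write $\Upsilon=(\phi,\psi)$, $Z_l=(\zeta_l,\eta_l)$ and $u=u[m,w]$. Let $\varsigma$ and $\varsigma_l$ be the coefficients of $dW$ and $dW_0^l$ in \eqref{z}. Define
\[
p=Lz+H\hat z+\phi+\hat\psi .
\]
Then $p(T)=Gz(T)$. Expand $dp$ against $(W,W_0,V)$ by Lemma \ref{calculus}(a). The coefficients of $dW$ and $dW_0^l$ are
\[
q=L\varsigma+H\hat\varsigma,\qquad q_l=L\varsigma_l+\theta_lH\hat\varsigma_l+\zeta_l+\theta_l\hat\eta_l .
\]
Add $A^\top p+C^\top q+\sum_lC_l^\top q_l+Q(z-m)$ to the drift of $p$. In this sum the coefficient of $z$ vanishes by \eqref{L}. By \eqref{L}--\eqref{P}, the coefficient of $\hat z$ is
\[
\dot H+HA+A^\top H+C^\top HC+\sum_l\theta_lC_l^\top HC_l=F^\top\Psi,
\]
and the coefficient of $u$ is $F^\top$. These two terms add up to $F^\top\hat w$. Denoting the drifts of $\phi,\psi$ by $a_\phi,a_\psi$, the whole sum equals
\[
\Big[a_\phi+A^\top\phi+\sum_lC_l^\top\zeta_l+Q_1m+f_1\Big]
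+\E\Big[a_\psi+A^\top\psi+\sum_l\theta_lC_l^\top\eta_l+Q_2m+F^\top w+f_2\,\Big|\,\mathcal G_t\Big].
\]
Both brackets vanish by \eqref{B}, so $p$ solves the adjoint equation.

It\^o's formula for $\langle p,y^v\rangle$ now shows that the gradient of $J(\cdot;m)$ at $u$ is
\[
Ru+B^\top\hat p+D^\top\hat q+\sum_lD_l^\top\hat q_l
=\Sigma u+F\hat z+E\hat m+\mathbf B^\top\hat\Upsilon+\sum_l\mathbf D_l^\top\hat Z_l+e .
\]
By \eqref{B} this is $\Sigma(u+\Psi\hat z-\hat w)=0$. Strict convexity gives (a).

(b) Let $z$ be the state under $u=u[m,w]$, and put $\tilde m=\M(z+y^v)$, $\mu=\M\hat z$. The condition $m=m^{u+v}$ means that $\tilde m=m$. We have $\M u=-\Psi\mu+\sS w$, and Lemma \ref{calculus}(a) gives
\begin{align*}
d\tilde m&=[A\tilde m+\alpha m+B\M(u+v)+b]dt+\sum_l[C_l\tilde m+\beta_lm+D_l\M(u+v)+\sigma_l]dW_0^l,\\
d\mu&=[A\mu+\alpha\sS m+B\M u+b]dt+\sum_l\theta_l[C_l\mu+\beta_l\sS m+D_l\M u+\sigma_l]dW_0^l .
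\end{align*}
If $\tilde m=m$, this is \eqref{F} with the modified data. Conversely, suppose that $m$ is the first block of the solution $X$ of that equation. Then $X$ and $(\tilde m,\mu)$ both solve the displayed linear system with the inputs $m,w,v$, so they coincide.
\end{proof}

\begin{lemma}\label{decouple}
Suppose that \eqref{Ric} has a regular solution on $[s,T]$. Then \eqref{F}--\eqref{B} has a unique solution for all data, and
\[
\|X\|_*+\|\Upsilon\|_*+\|Z\|+\|w\|\le c'\Big(\|\xi\|_{L^2}+\|\mathbf b\|+\sum_l\|\bs_l\|+\|\mathbf f\|+\|e\|\Big).
\]
The constant $c'$ depends only on the data of the game and on $\sup(|\Gamma|+|\Delta^{-1}|)$.
\end{lemma}

\begin{proof}
All functions of $\lambda$ are evaluated at $\sS$. Make the invertible change of unknowns
\[
\Phi=\Upsilon-\Gamma X,\qquad\Theta_l=Z_l-\Gamma_l(\mathbf C_lX+\mathbf D_l\sS w+\bs_l).
\]
By \eqref{gains}, the algebraic equation in \eqref{B} becomes
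\begin{equation}\label{r}
w=-KX-r,\qquad r=\Delta^{-1}\Big[\mathbf B^\top\Phi+\sum_l\mathbf D_l^\top(\Theta_l+\Gamma_l\bs_l)+e\Big].
\end{equation}
We compute $d\Phi$ by Lemma \ref{calculus}(c); this is where the dilated argument arises. By \eqref{Ric}, the drift terms containing $X$ or $w$ add up to $-\Xi(KX+w)=\Xi r$. Thus \eqref{F}--\eqref{B} is equivalent to \eqref{r} together with
\begin{align}
d\Phi&=-\Big[\mathbf A^\circ\Phi+\sum_l\mathbf C_l^\circ(\Theta_l+\Gamma_l\bs_l)-\Xi r+\Gamma\mathbf b+\mathbf f\Big]dt+\sum_l\Theta_l\,dW_0^l,\quad\Phi(T)=0,\label{Phi}\\
dX&=[\widetilde AX-\mathbf B\sS r+\mathbf b]dt+\sum_l[\widetilde C_lX-\mathbf D_l\sS r+\bs_l]dW_0^l,\quad X(s)=\xi,\label{X}
\end{align}
where $\widetilde A=\mathbf A-\lambda\mathbf BK$ and $\widetilde C_l=\mathbf C_l-\lambda\mathbf D_lK$.

Equation \eqref{Phi} does not contain $X$. The coefficients of both equations are uniformly bounded operators on $L^2(\mathcal F_t^0)$. The usual Picard iterations and estimates for backward and forward equations use only mean-square Lipschitz bounds. They therefore apply, first to \eqref{Phi} and then to \eqref{X}.
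\end{proof}

\begin{lemma}\label{apriori}
Suppose that $\kappa=\kappa(\rho)<\infty$. Every solution of \eqref{F}--\eqref{B} on $[s,T]$ with $\mathbf b=\bs_l=\mathbf f=0$ satisfies
\[
\|\Upsilon\|_*+\|w\|\le c(1+\kappa)(\|\xi\|_{L^2}+\|e\|).
\]
\end{lemma}

\begin{proof}
Write $X=X'+X''$. Here $X'$ solves \eqref{F} with input $w$ and initial value $0$, and $X''$ solves it with input $0$ and initial value $\xi$. Let $(\Upsilon',Z',w')$ solve \eqref{B} for $X'$ with $e$ replaced by $0$. Let $(\Upsilon'',Z'',w'')$ solve it for $X''$ and $e$. Then $\Upsilon=\Upsilon'+\Upsilon''$ and $w=w'+w''$. With $m'$ the first block of $X'$, the standard estimates give
\[
\|\Upsilon''\|_*+\|w''\|\le c(\|\xi\|_{L^2}+\|e\|),\qquad\|\Upsilon'\|_*+\|w'\|\le c\|m'\| .
\]
In the homogeneous game put $u=u[m',w]$ and $u'=u[m',w']$. By Lemma \ref{reduction}, we have $m^u=m'$, and $u'$ is the best response to $m'$. Hence $\K_su=\K^0_s(u-u')$, and
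\[
\|m'\|\le c\|u\|\le c\kappa\|u-u'\|\le c\kappa\|w''\| .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
\emph{Sufficiency.} Let $h\in\U^s$ and $v=(\K_s^0)^{-1}h$. The equation $\K_su=h$ says that, in the homogeneous game, $u-v$ is the best response to $m^u$. By Lemma \ref{reduction}, its solutions are exactly the controls $u[m,w]+v$ obtained from solutions of \eqref{F}--\eqref{B} with
\[
\mathbf b=(B\M v,0),\qquad\bs_l=(D_l\M v,0),\qquad\xi=\mathbf f=e=0 .
\]
Lemma \ref{decouple} gives existence, uniqueness, and the bound on $\kappa(\rho)$ stated in (a).

\emph{Necessity.} Regard \eqref{Ric} as an ordinary differential equation in the Banach space of bounded functions on $\Lambda_\rho$. Its vector field is continuous, and locally Lipschitz in $\Gamma$, on the open set where $\Delta^{-1}$ is bounded. Since $\Delta(T,\lambda)=\Sigma(T)$, there is a maximal solution. Let $t_*\ge0$ be the left endpoint of its interval of existence.

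Fix $s\in(t_*,T)$ and a multi-index $\nu$. As $s>0$, there is a scalar $\varpi\in L^2(\mathcal F_s^0)$ with $\Pi_\nu\varpi=\varpi$ and $\E\varpi^2=1$. We apply Lemmas \ref{decouple} and \ref{apriori} to two sets of data.

First take $\xi=\varpi a$ with $a\in\mathbb R^{2n}$, and all other data zero. Then $\Phi=0$, so $\Upsilon(s)=\varpi\Gamma(s,\theta^\nu)a$. Hence $|\Gamma(s,\theta^\nu)|\le c(1+\kappa)$.

Next take $e=\delta^{-1/2}1_{[s,s+\delta]}\varpi a$ with $a\in\mathbb R^k$, and all other data zero. Then $\Theta_l=0$ and $\Phi=\varpi\varphi(t)$. The function $\varphi$ solves a linear ordinary differential equation, vanishes after $s+\delta$, and is $O(\delta^{1/2})$. By \eqref{r}, $r$ is supported in $[s,s+\delta]$, and
\[
\|r\|\longrightarrow|\Delta(s,\theta^\nu)^{-1}a|\qquad(\delta\to0).
\]
By \eqref{X}, $\|X\|_*$ stays bounded, so $\E\int_s^{s+\delta}|KX|^2dt\to0$. Since $w=-KX-r$, we obtain
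\[
|\Delta(s,\theta^\nu)^{-1}a|\le\liminf_{\delta\to0}\|w\|\le c(1+\kappa)|a| .
\]

Thus $\Gamma$, $\Delta^{-1}$, and hence $\dot\Gamma$, are bounded on $(t_*,T]\times\Lambda_\rho$. So $\Gamma(t,\cdot)$ has a uniform limit as $t\downarrow t_*$, at which $\Delta^{-1}$ is still bounded. By maximality $t_*=0$, and the solution is regular on $[0,T]$. This also completes (a).

\emph{The feedback.} The data \eqref{data} are deterministic. Hence $\Theta_l=0$, and $\Phi,r$ are the deterministic functions obtained from \eqref{r}--\eqref{Phi} with $\lambda=1$. Put $X_\nu=\Pi_\nu X$. Then $\bar u=-\Psi\hat z+\hat w$ is \eqref{feedback}. Projecting \eqref{X} and using Lemma \ref{calculus}(a), we get
\begin{equation}\label{filter}
\left\{\begin{aligned}
d\hat X_0={}&[\widetilde A(t,1)\hat X_0-\mathbf Br+\mathbf b]dt,\qquad\hat X_0(0)=\xi,\\
d\hat X_\nu={}&\widetilde A(t,\theta^\nu)\hat X_\nu\,dt+\sum_{l:\nu_l\ge1}\rho_l\big[\widetilde C_l(t,\theta^{\nu-1_l})\hat X_{\nu-1_l}+1_{\{\nu=1_l\}}(\bs_l-\mathbf D_lr)\big]dY^l,
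\end{aligned}\right.
\end{equation}
with $\hat X_\nu(0)=0$ for $\nu\ne0$. The forecast $\hat m$, which enters the equation for $\hat z$, is the first block of $\sum_\nu\hat X_\nu$.
\end{proof}

The series in \eqref{feedback} converges rapidly. Let $a_j(t)=\sum_{|\nu|=j}\E|X_\nu(t)|^2$. By \eqref{X}, we have $a_j(t)\le c'\int_0^ta_{j-1}(t')dt'$ for $j\ge2$, with $c'$ independent of $j$. After enlarging $c'$, this gives
\begin{equation}\label{decay}
\sup_ta_j(t)\le\frac{(c')^j}{(j-1)!},\qquad j\ge1 .
\end{equation}

\begin{remark}\label{correction}
For $d=1$ and $\rho=0$ we have $P_1=L$. Theorem 3.1 of \cite{LNWY}, in the version cited, has $P$ in this position. The ansatz for the adjoint process is checked there only after conditioning on the agent's information. The difference is immaterial when $C_1=D_1=0$, but not in general. Take $n=k=1$, $B=R=G=C_1=1$, $x\ne0$, and all other coefficients zero. Then $w=0$, and the optimal control is $-P\hat z$ with $\dot P=P^2-e^{T-t}$, $P(T)=1$. The formula of \cite{LNWY} gives the constant gain $1$, which does not solve this equation.
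\end{remark}

\section{Robustness to Small Observation Errors}\label{s4}

Set $\rho=\one$ in all the coefficients of Section \ref{s3}, but keep $\lambda\in[0,1]$ as a free parameter. Then $\Gamma_l=\Gamma$, and \eqref{Ric} becomes an ordinary matrix Riccati equation:
\begin{equation}\label{frozen}
\left\{\begin{aligned}
&\dot\Gamma+\Gamma\mathbf A(\lambda)+\mathbf A^\circ\Gamma+\sum_l\mathbf C_l^\circ\Gamma\mathbf C_l(\lambda)+\mathbf Q\\
&\qquad-\Big(\mathbf F+\lambda\Gamma\mathbf B+\lambda\sum_l\mathbf C_l^\circ\Gamma\mathbf D_l\Big)\Delta^{-1}\Big(\mathbf E+\mathbf B^\top\Gamma+\sum_l\mathbf D_l^\top\Gamma\mathbf C_l(\lambda)\Big)=0,\\
&\Delta=\Sigma+\lambda\sum_l\mathbf D_l^\top\Gamma\mathbf D_l,\qquad\Gamma(T)=0 .
\end{aligned}\right.
\end{equation}
We call it \emph{solvable at $\lambda$} if it has a $C^1$ solution on $[0,T]$ with $\Delta(t)$ invertible for all $t$.

This is the Riccati equation of the full-information game in which a fraction $\lambda$ of the agents is active and the others apply the zero control. Indeed, by Lemma \ref{reduction}(a) an active agent uses $u=-\Psi z+w$, with $w$ given by \eqref{B}. Put $\mu=\lambda\M z$, where $z$ is the state of an active agent. The average control is $-\Psi\mu+\lambda w$. So, up to the inhomogeneous terms, $(m,\mu)$ solves \eqref{F} with the number $\lambda$ in place of $\sS$.

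By Theorem \ref{main}, the usual full-information game is well posed if and only if \eqref{frozen} is solvable at $\lambda=1$. Our main result shows that its robustness depends on all the other values of $\lambda$ as well.

\begin{theorem}\label{robust}
Under \textup{(A1)--(A2)}, the following statements are equivalent.
\begin{enumerate}
\item[(i)] $\kappa$ is bounded on a neighbourhood of $\one$ in $[0,1]^d$.
\item[(ii)] $\kappa$ is bounded along some sequence in $[0,1]^d\setminus\{\one\}$ converging to $\one$.
\item[(iii)] Equation \eqref{frozen} is solvable at every $\lambda\in[0,1]$.
\end{enumerate}
If they hold, the equilibrium state-averages $m_\rho$ satisfy $\|m_\rho-m_{\one}\|_*=O(|\one-\rho|)$ as $\rho\to\one$.
\end{theorem}

\begin{proof}
Put $\epsilon=\max_l(1-\theta_l)$, and write \eqref{Ric} as
\[
\dot\Gamma(t,\lambda)=\mathcal V\big(t,\theta,\lambda,\Gamma(t,\lambda),(\Gamma(t,\theta_l\lambda))_l\big).
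\]
Let $\mathcal O_M$ be the set of arguments of $\mathcal V$ at which the matrix arguments and $\Delta^{-1}$ have norm at most $M$. On $\mathcal O_M$, the map $\mathcal V$ is bounded and is Lipschitz in all variables other than $t$, uniformly in $t$. This follows from Lemma \ref{LP} and the identity $\Delta^{-1}-\Delta'^{-1}=\Delta^{-1}(\Delta'-\Delta)\Delta'^{-1}$. In this proof $c$ may also depend on $M$.

Clearly (i) implies (ii).

\emph{(ii) implies (iii).} By Theorem \ref{main}(a), the solutions along the sequence stay in one set $\mathcal O_M$. For each of them put
\[
\omega(t)=\max_l\sup_{\lambda\in\Lambda_\rho}|\Gamma(t,\theta_l\lambda)-\Gamma(t,\lambda)| .
\]
Subtract the equations at $\theta_l\lambda$ and at $\lambda$. The parameters differ by at most $\epsilon$. Since the dilations commute, all corresponding matrix arguments differ by at most $\omega(t)$. Hence
\[
\omega(t)\le c\int_t^T(\omega(t')+\epsilon)dt',
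\]
and so $\omega\le c\epsilon$.

Fix $\lambda\in[0,1]$. Since $\rho\ne\one$, some $\theta_l$ is less than one. Its powers decrease to zero with gaps of at most $\epsilon$. We can therefore choose $\lambda_\rho\in\Lambda_\rho$ with $|\lambda_\rho-\lambda|\le\epsilon$. The functions $\Gamma(\cdot,\lambda_\rho)$ are uniformly bounded and uniformly Lipschitz, so a subsequence converges uniformly. The functions $\Gamma(\cdot,\theta_l\lambda_\rho)$ have the same limit, because $\omega\le c\epsilon$. The bound $|\Delta^{-1}|\le M$ is preserved in the limit. Passing to the limit in the integral form of \eqref{Ric}, we obtain a solution of \eqref{frozen} at $\lambda$.

\emph{(iii) implies (i).} Let $\Gamma^*(t,\lambda)$ be the solution of \eqref{frozen}. By differentiable dependence on parameters, it is $C^1$ on the compact set $[0,T]\times[0,1]$. Choose $M$ bounding $\Gamma^*$, $\partial_\lambda\Gamma^*$ and the corresponding $\Delta^{-1}$. In particular,
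\[
|\Gamma^*(t,\theta_l\lambda)-\Gamma^*(t,\lambda)|\le M\epsilon .
\]
Let $\Gamma$ be the maximal solution of \eqref{Ric}, and put $\delta(t)=\sup_{\lambda\in\Lambda_\rho}|\Gamma(t,\lambda)-\Gamma^*(t,\lambda)|$. There is $\delta_0>0$, independent of $\rho$, such that the arguments of $\mathcal V$ lie in $\mathcal O_{2M}$ whenever $\epsilon\le\delta_0$ and $\delta(t)\le\delta_0$. As long as this holds on $[t,T]$, we have
\[
\delta(t)\le c\int_t^T(\delta(t')+\epsilon)dt',
\]
and thus $\delta(t)\le c\epsilon$. For small $\epsilon$ the level $\delta_0$ is never reached. So $\Gamma$ exists on $[0,T]$ and stays in $\mathcal O_{2M}$, and Theorem \ref{main}(a) gives (i).

\emph{The rate.} Let $(X,\Upsilon,Z,w)$ solve \eqref{F}--\eqref{data} for full information. Let $\sS$ be the operator belonging to $\rho$. Since $1-\theta^\nu\le|\nu|\epsilon$, estimate \eqref{decay} gives
\[
\|(I-\sS)X\|^2\le\epsilon^2\sum_jj^2\int_0^Ta_j(t)dt=O(\epsilon^2).
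\]
The same bound holds for $w=-KX-r$, because $K$ and $r$ are deterministic under full information. By Lemma \ref{LP}, all coefficients change by $O(\epsilon)$ when $\one$ is replaced by $\rho$. Thus $(X,\Upsilon,Z,w)$ solves the system for $\rho$ with data that differ from \eqref{data} by $O(\epsilon)$. Lemma \ref{decouple}, whose constant is uniform near $\one$, gives the rate.
\end{proof}

The extra conditions in (iii) arise because the errors are private. To see this, replace all the $V_i$ in \eqref{signal} by a single Brownian motion $V$, which becomes part of the common noise. We call the result the game with \emph{public errors}. Each agent has exactly as much information about $W_0$ as before.

\begin{theorem}\label{public}
Under \textup{(A1)--(A2)}, suppose that \eqref{frozen} is solvable at $\lambda=1$. Then the games with public errors are well posed, with bounded $\kappa$, for all $\rho$ in a neighbourhood of $\one$.
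\end{theorem}

\begin{proof}
Write $W_0^l=\rho_lY^l+\sqrt{1-\theta_l}\,\widetilde Y^l$, where $(Y,\widetilde Y)$ is a standard Brownian motion generating the same filtration as $(W_0,V)$. The game with public errors is then a case of Section \ref{s2} with $2d$ common noises. The noises $Y^l$ have signal correlation $1$ and coefficients $\rho_l(C_l,D_l,\beta_l,\sigma_l)$. The noises $\widetilde Y^l$ have signal correlation $0$ and coefficients $\sqrt{1-\theta_l}\,(C_l,D_l,\beta_l,\sigma_l)$.

The parameter set in \eqref{Ric} is now $\{0,1\}$ for every $\rho$. So \eqref{Ric} is a finite system for $(\Gamma(\cdot,0),\Gamma(\cdot,1))$ whose coefficients are continuous in $\rho$. The equation for $\Gamma(\cdot,0)$ is closed and linear, with $\Delta=\Sigma$. At $\rho=\one$ the equation for $\Gamma(\cdot,1)$ is \eqref{frozen} at $\lambda=1$. The claim follows from continuous dependence on parameters and Theorem \ref{main}.
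\end{proof}

\begin{remark}
Suppose that the interaction is only through the cost, that is, $\alpha=\beta=\beta_l=0$. Then $z^u=y^u$ in the homogeneous game, and \eqref{grad} gives $\langle\K u,u\rangle\ge r_0\|u\|^2$. Hence $\kappa\le1/r_0$ for every $\rho$ and $T$. Such games are robust, and both \eqref{Ric} and \eqref{frozen} are solvable on every horizon.
\end{remark}

\section{Application to a Scalar Model}\label{s5}

We now show that private errors can destroy the equilibrium of the unperturbed game. Let
\[
n=k=d=1,\qquad C_1=D_1=0 .
\]
The coefficient of the common noise is then $\beta_1x^{(N)}+\sigma_1$, and $P,\Sigma,F,E$ do not depend on $\rho$. Put $\bar Q=Q_1+Q_2=P\alpha+CP\beta-Q$ and
\[
\mathcal M(t,\lambda)=\begin{pmatrix}
A+\alpha-\lambda BE/\Sigma&-BF/\Sigma&-\lambda B^2/\Sigma\\
\lambda\alpha-\lambda BE/\Sigma&A-BF/\Sigma&-\lambda B^2/\Sigma\\
FE/\Sigma-\bar Q&0&BF/\Sigma-A
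\end{pmatrix}.
\]
For a solution of \eqref{F}--\eqref{data}, let $\chi$ and $\zeta$ be the sums of the two entries of $\Upsilon$ and of $Z_1$, respectively. Then $w=-(Em+B\chi+e_0)/\Sigma$, and $U=(m,\mu,\chi)^\top$ satisfies
\begin{equation}\label{U}
dU=[\mathcal M(t,\sS)U+\mathbf k]dt+\big(\beta_1m+\sigma_1,\ \theta\sS(\beta_1m+\sigma_1),\ \zeta\big)^\top dW_0,
\end{equation}
with $m(0)=\mu(0)=x$ and $\chi(T)=0$. Here
\[
\mathbf k=\big(b-Be_0/\Sigma,\ b-Be_0/\Sigma,\ Fe_0/\Sigma-f_1-f_2\big)^\top .
\]
Define the row vector $g=(g_1,g_2,g_3)$ by
\begin{equation}\label{g}
\dot g(t,\lambda)=-g(t,\lambda)\mathcal M(t,\lambda),\qquad g(T,\lambda)=(0,0,1).
\end{equation}

The mean $U_0=\E U$ must solve $\dot U_0=\mathcal M(t,1)U_0+\mathbf k$ with the above boundary conditions. Its terminal condition is equivalent to $g(0,1)U_0(0)=-\int_0^Tg(t,1)\mathbf k\,dt$. If $g_3(0,1)\ne0$, this boundary problem therefore has a unique solution. We denote its first entry by $\bar m$; it does not depend on $\rho$.

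We use the following conditions.
\begin{enumerate}
\item[(B1)] $g_3(\cdot,1)>0$ on $[0,T]$.
\item[(B2)] $g_3$ and $g_1+\lambda g_2$ have no common zero in $[0,T]\times[0,1]$.
\item[(B3)] Neither $\beta_1$ nor $\beta_1\bar m+\sigma_1$ has a zero in $[0,T]$.
\end{enumerate}

\begin{theorem}\label{scalar}
Let \textup{(A1)--(A2)} and \textup{(B1)--(B3)} hold in the scalar model.
\begin{enumerate}
\item[(a)] The game is well posed for $\rho=0$, for $\rho=1$, and for public errors of any size. It is well posed for private errors with $0<\rho<1$ if $g_3(\cdot,\rho^{2j})>0$ on $[0,T]$ for all $j\ge1$.
\item[(b)] Let $0<\rho<1$. If $g_3(\cdot,\rho^{2j})$ has a zero in $(0,T)$ for some $j\ge1$, then Problem (II) has no equilibrium.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Since $\mathbf D_l=0$ and $\mathbf C_l^\circ=0$, we have $\Delta=\Sigma$, and \eqref{Ric} is a separate equation for each $\lambda$. This equation is the same in all the cases listed; only the parameter set changes.

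The third column of $\mathcal M(t,0)$ shows that $g_3(\cdot,0)>0$. So in each case $g_3$ is positive for all $t$ and all $\lambda$ in the closure of the parameter set. The row $\gamma=-(g_1,g_2)/g_3$ is therefore bounded. By \eqref{g} it satisfies $\gamma(T)=0$ and
\[
\dot\gamma+\gamma\mathbf A+A\gamma+(\bar Q,0)-(F+\lambda\gamma\mathbf B)K=0,\qquad K=(\mathbf E+B\gamma)/\Sigma .
\]
With this $K$ fixed, \eqref{Ric} is linear and has a bounded solution $\Gamma$. The rows $(1,1)\Gamma$ and $\gamma$ solve the same linear equation, so they are equal. Thus $K$ agrees with \eqref{gains}, and Theorem \ref{main} applies.

(b) Suppose that an equilibrium exists. By Lemma \ref{reduction}, equation \eqref{U} has a solution with $\|\zeta\|<\infty$. For $j\ge1$ put
\[
U_j=(m_j,\mu_j,\chi_j)^\top=\Pi_jU,\qquad\varsigma_j=\Pi_{j-1}(\beta_1m+\sigma_1).
\]
Then
\[
dU_j=\mathcal M(t,\theta^j)U_j\,dt+(\varsigma_j,\ \theta^j\varsigma_j,\ \Pi_{j-1}\zeta)^\top dW_0 .
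\]
By \eqref{g}, $g(t,\theta^j)U_j(t)$ is a martingale with terminal value $\chi_j(T)=0$. So it vanishes, and so does its integrand. With $g$ evaluated at $(t,\theta^j)$, this reads
\begin{align}
&g_1m_j+g_2\mu_j+g_3\chi_j=0,\label{c1}\\
&(g_1+\theta^jg_2)\varsigma_j+g_3\Pi_{j-1}\zeta=0\qquad\text{for a.e. }t.\label{c2}
\end{align}

Let $j_*\ge1$ be the least index for which $g_3(\cdot,\theta^{j_*})$ has a zero $t_*\in(0,T)$. We claim that $\E\varsigma_j(t)^2>0$ for all $t\in(0,T]$ and $1\le j\le j_*$. For $j=1$ this follows from (B3), since $\varsigma_1=\beta_1\bar m+\sigma_1$.

Suppose that the claim holds for some $j<j_*$. Then $g_3(\cdot,\theta^j)$ has no zero in $(0,T]$, so \eqref{c1} expresses $\chi_j$ through $(m_j,\mu_j)$. This pair thus solves a linear equation on $(0,T]$ with a deterministic continuous drift matrix and with noise $(1,\theta^j)^\top\varsigma_j\,dW_0$. For $0<s<t$, variation of constants gives
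\[
m_j(t)-\E[m_j(t)|\mathcal F_s^0]=\int_s^t\varphi(t,t')\varsigma_j(t')\,dW_0(t'),
\]
where $\varphi$ is deterministic and continuous, and $\varphi(t,t)=1$. Hence $\E m_j(t)^2>0$. Since $\varsigma_{j+1}=\beta_1m_j$, the claim holds for $j+1$.

Now use \eqref{c2} with $j=j_*$. Near $t_*$ the continuous function $\E\varsigma_{j_*}^2$ is bounded away from zero. So is $|g_1+\theta^{j_*}g_2|$, by (B2). On the other hand $g_3=O(|t-t_*|)$. Hence, for some $c_*>0$,
\[
\E\zeta(t)^2\ge\E|\Pi_{j_*-1}\zeta(t)|^2\ge c_*|t-t_*|^{-2}
\]
for almost every $t$ near $t_*$. This contradicts $\|\zeta\|<\infty$.
\end{proof}

We apply this to the game
\begin{equation}\label{ex}
\left\{\begin{aligned}
&dx_i=(u_i-x_i+2x^{(N)})dt+(u_i-x_i+4x^{(N)})dW_i+\beta_1x^{(N)}dW_0,\qquad x_i(0)=1,\\
&\mathcal J_i=\frac12\E\Big\{\int_0^T\Big[(x_i-x^{(N)})^2+\frac13u_i^2\Big]dt+x_i(T)^2\Big\},
\end{aligned}\right.
\end{equation}
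where $\beta_1\ne0$ is a constant, as small as we like. For $0<\lambda<1$ and $0<\rho<1$ define
\[
\tau_*(\lambda)=\frac{\pi+2\arcsin\sqrt\lambda}{3\sqrt{\lambda(1-\lambda)}},\qquad T_*(\rho)=\min_{j\ge1}\tau_*(\rho^{2j}).
\]

\begin{theorem}\label{example}
Consider Problem (II) for the game \eqref{ex}.
\begin{enumerate}
\item[(a)] For every $T$, it is well posed for $\rho=0$, for $\rho=1$, and for public errors of any size.
\item[(b)] For private errors with $0<\rho<1$, it is well posed if $T<T_*(\rho)$, and it has no equilibrium if $T>T_*(\rho)$. Moreover
\[
\lim_{\rho\uparrow1}T_*(\rho)=\min_{0<\lambda<1}\tau_*(\lambda)\le\pi .
\]
\item[(c)] Let $T=4$. Among scalar data with $C_1=D_1=0$, there is a neighbourhood of \eqref{ex} in the supremum norm with the following property. Each game in it is well posed in the three cases of (a), and has no equilibrium for private errors with any $\rho\in[1/2,1)$.
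\end{enumerate}
\end{theorem}

\begin{proof}
Here $A=C=-1$, $B=D=Q=G=1$, $R=1/3$, $\alpha=2$ and $\beta=4$. Hence $L=P=1$, $F=0$, $\Sigma=4/3$, $E=4$, $\bar Q=-3$, $\mathbf k=0$, and
\[
\mathcal M(\lambda)=\begin{pmatrix}1-3\lambda&0&-3\lambda/4\\-\lambda&-1&-3\lambda/4\\3&0&1\end{pmatrix}.
\]
From \eqref{g} we get $g_2=0$. The function $y(\tau)=e^{-\tau}g_3(T-\tau,\lambda)$ solves
\[
y''+3\lambda y'+\tfrac94\lambda y=0,\qquad y(0)=1,\quad y'(0)=0 .
\]
For $\lambda=1$ we have $y=(1+\frac32\tau)e^{-3\tau/2}>0$, which is (B1). Condition (B2) holds because $g_2=0$ and the vector $g$ never vanishes. Since $\mathbf k=0$, we have $g(t,1)U_0(t)=0$. So $\bar m$ solves a scalar homogeneous linear equation with $\bar m(0)=1$, and (B3) holds. Part (a) now follows from Theorem \ref{scalar}(a).

For $\lambda=\sin^2\vartheta$ with $0<\vartheta<\pi/2$, we have
\[
y(\tau)=e^{-3\lambda\tau/2}\,\frac{\cos(\frac34\tau\sin2\vartheta-\vartheta)}{\cos\vartheta}.
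\]
Its first positive zero is $\tau_*(\lambda)$, so Theorem \ref{scalar} gives the first sentence of (b). The function $\tau_*$ is continuous, tends to infinity at $0$ and at $1$, and satisfies $\tau_*(1/2)=\pi$. The points $\rho^{2j}$ become dense in $[0,1]$ as $\rho\uparrow1$. This gives the limit.

For (c), let $\lambda\in[1/4,1/2]$, so that $\vartheta\in[\pi/6,\pi/4]$. Then
\[
\frac\pi2<\frac{3\sqrt3}2-\frac\pi4\le3\sin2\vartheta-\vartheta<3<\frac{3\pi}2 .
\]
Hence $g_3(0,\lambda)<0$ on $[1/4,1/2]$ when $T=4$. The functions $P$, $g$ and $\bar m$ depend continuously on the data. By compactness, this inequality and (B1)--(B3) persist in a neighbourhood of \eqref{ex}. For such data $g_3(\cdot,\lambda)$ has a zero in $(0,4)$ for every $\lambda\in[1/4,1/2]$.

If $\rho\in[1/2,1)$, the first power $\rho^{2j}$ which is at most $1/2$ lies in $[1/4,1/2]$. Theorem \ref{scalar} now gives (c).
\end{proof}

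\begin{remark}
The multiplicative noise is what causes the nonexistence. Replace $\beta_1x^{(N)}$ in \eqref{ex} by a constant $\sigma_1$. Then \eqref{U} can be solved within the chaoses of orders $0$ and $1$, using \eqref{c1}, whenever $T<\tau_*(\rho^2)$. For fixed $T$ this holds for all $\rho$ close to $1$. When $\beta_1\ne0$, the obstruction comes from chaoses of order comparable to $1/(1-\rho)$.
\end{remark}

\begin{remark}
The infinite system \eqref{filter} reflects a real property of the equilibrium. Consider \eqref{ex} with $0<\rho<1$ and $0<s<T<T_*(\rho)$. For $t\ge s$,
\[
\E[m(t)|\mathcal F_s^0]=\sum_{j\ge0}\varphi_j(t)m_j(s),\qquad\varphi_j(s)=1 .
\]
The variables $m_j(s)=\Pi_jm(s)$ are orthogonal, and they are nonzero by the induction in Theorem \ref{scalar}(b). The functions $\varphi_j$ are exponential polynomials whose exponents have the distinct real parts $1-\frac32\rho^{2j}$, so they are linearly independent. These forecasts therefore span an infinite-dimensional space. Consequently $m$ is not an affine output of any finite-dimensional linear equation driven by $W_0$, when all coefficients are deterministic.
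\end{remark}

\begin{remark}
Theorem \ref{example} concerns exact square-integrable equilibria of the limiting game. By Theorem \ref{finite}, $\kappa_N(\rho)$ is unbounded in $N$ whenever nonexistence occurs. We do not claim that approximate equilibria, or Nash equilibria for a fixed $N$, fail to exist.
\end{remark}

\end{document}
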